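# What a Larger Sample Buys in Probabilistic Synchronous Parallel: Tight Bounds for SGD on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Synchronous Parallel (PSP), due to Wang, Catterall and Mortier, replaces the global barrier of distributed SGD by a local test. Before each step, a worker samples $\beta$ peers and waits until none of them is more than $s$ steps behind. We determine how the optimisation error depends on $\beta$ and $s$ when each of $n$ workers holds its own data. We assume smooth convex local losses with a strongly convex average, data placed independently of worker speeds, speeds that vary arbitrarily but independently of the samples, and a server that applies updates on arrival.

With exact local gradients and a large number $K$ of steps per worker, the worst-case error of PSP with $\beta\ge1$ has order $(1-\frac{\beta}{n-1})/(nK^2)$ for $s=0$, and $(s+1)^2/(nK^2)$ for $s\ge1$. One sample therefore gives the rate of random reshuffling, and $n/2$ samples improve it by at most a constant factor. This is a defect of independent sampling. For $s=0$ and $2\le\beta\le n/2-1$, making all but one of the samples common to the workers gives error of order $1/(\beta nK^2)$. No way of choosing $\beta$ peers without observing the speeds does better. The lower bounds hold for condition number at least 2, all non-increasing step sizes below a stability threshold, and all fixed weighted averages of the pulled models.

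## 1 Introduction

A barrier decides when a worker in a distributed learning system may begin its next step. Bulk Synchronous Parallel (BSP) makes it wait for all other workers [2]. Stale Synchronous Parallel (SSP) allows it a lead of $s$ steps [3]. Asynchronous Parallel (ASP) imposes no condition. Wang, Catterall and Mortier [1] proposed applying the BSP or SSP test to a random sample of $\beta$ peers, and called the resulting barriers pBSP and pSSP.

They report that a very small sample gives most of the benefit of synchronisation, and they present $\beta$ as a parameter that tunes the system between ASP and BSP. Their analysis treats convex Lipschitz losses. It bounds the average regret after $T$ updates by $O(T^{-1/2})$ plus a term that does not vanish with $T$, and it has no accompanying lower bound. Two questions remain:

1. How much accuracy does a larger sample buy?
2. Is independent sampling the best use of $\beta$ queries?

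We answer both for the setting in which balanced progress matters most, where workers hold different data. Let the local losses be convex and $L$-smooth, let their average be $\mu$-strongly convex, and let $\zeta^2$ be the mean squared local gradient at the optimum. We measure the error after $K$ steps per worker in units of

$$\rho_K=\frac{L\zeta^2}{\mu^2nK^2}.$$

Speeds are arbitrary, but independent of the samples and of the data placement. The server applies updates on arrival. Our contributions are as follows.

- **The rate of PSP.** With exact local gradients and large $K$, the worst-case error is $\Theta\big((1-\frac{\beta}{n-1})\rho_K\big)$ for pBSP and $\Theta((s+1)^2\rho_K)$ for pSSP with $s\ge1$. This holds for every $1\le\beta\le n-1$. In particular, pSSP with one sample matches full SSP up to a constant.
- **A better barrier.** We construct a barrier with $\beta\ge2$ samples per step whose error is $O(\rho_K/\beta)$.
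- **A lower bound for all sampling rules.** For $1\le\beta\le n/2-1$, every barrier in which a worker waits only for at most $\beta$ peers, chosen independently of the speeds, has worst-case error $\Omega(\rho_K/\beta)$. In this range pBSP is suboptimal by a factor of order $\beta$.

The implied constants are absolute. The lower bounds assume $L\ge2\mu$, non-increasing step sizes below a stability threshold, and an output that is a fixed weighted average of models. The upper bounds also allow gradient noise of variance $\sigma^2$, which adds $O(\sigma^2/(\mu nK))$.

## 2 Background

Table 1 places the results between the classical barriers.

| Barrier | Peers waited for | Worst-case error, exact gradients, large $K$ |
|---|---|---|
| pSSP, including SSP, $s\ge1$ | $1\le\beta\le n-1$ | $\Theta((s+1)^2\rho_K)$ |
| pBSP | $1\le\beta\le n-2$ | $\Theta\big((1-\frac{\beta}{n-1})\rho_K\big)$ |
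| Best sampled barrier | $2\le\beta\le n/2-1$ | $\Theta(\rho_K/\beta)$ |
| BSP | $n-1$ | that of gradient descent |

*Table 1: Rates under the model of Section 3 and the restrictions of Theorem 3.*

**Asynchronous SGD.** On heterogeneous data, the guarantee of Mishchenko et al. [4] for ASP contains a heterogeneity term that does not vanish. Koloskova et al. [5] remove it by having the server assign jobs uniformly at random, after which heterogeneity acts like gradient noise. The closest work to our upper bound is that of Islamov et al. [6]. Their server assigns jobs in shuffled order and obtains reshuffling-type rates for non-convex losses with bounded gradients. Other recent methods change the aggregation [7] or rescale the updates [8]. Here the update is plain SGD and there is no central scheduler. We know of no earlier lower bound on its error in terms of a barrier's sample size.

**Random reshuffling.** Sequential SGD that visits $n$ losses in a fresh random order in every epoch has error $\tilde O(1/(nK^2))$ [9], and this is tight [10]. Cha et al. [11] identified $\rho_K$ as the rate of averaged iterates with constant step size, up to logarithms. Yun et al. [12] showed that coordinating the shuffles of different machines can beat independent shuffling. Our common sample is similar in spirit, but it coordinates waiting rather than data order.

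**Borrowed techniques.** The comparison of a true and a noisy sequence comes from [3] and is used in [1]. Expanding the gradients around the optimum follows [9], and treating a misplaced gradient as an inexact oracle follows [13]. The growth argument in Theorem 1 is a form of rumour spreading [14]. The use of asymmetric curvature to turn oscillation into drift comes from [10, 11].

## 3 System Model

There are $n\ge3$ workers and one server. Each worker performs steps $1,\dots,K$, and *job* $(i,k)$ is step $k$ of worker $i$. The job pulls the server's model at time $R(i,k)$ and pushes an update at time

$$T(i,k)=\varphi_{ik}(R(i,k)).$$

The functions $\varphi_{ik}$ form the *timing*. They are arbitrary subject to $\varphi_{ik}(t)>t$. They may be random, but they are independent of the barrier's samples.

The server adds updates to its model as they arrive, like the stream server described in [1]. A pull at time $t$ sees all pushes at times at most $t$. The model pulled by job $(i,k)$ is its *view* $\tilde x_{ik}$. The collection of all pull and push times is the *execution*.

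### 3.1 Problem Formulation

We minimise $f=\frac1n\sum_i f_i$, starting from $x_1$. Each $f_i$ is convex and $L$-smooth. The average $f$ is $\mu$-strongly convex, with minimiser $x^\star$ and minimum $f^\star$. Put $\kappa=L/\mu$ and $g_i=\nabla f_i(x^\star)$. Then $\sum_i g_i=0$, and we assume $\frac1n\sum_i\|g_i\|^2\le\zeta^2$.

The losses are assigned to workers by a uniformly random permutation, independent of the execution. We write $f_i$ for the loss that worker $i$ receives. Job $(i,k)$ pushes

$$u_{ik}=-\frac{h_k}{n}\big(\nabla f_i(\tilde x_{ik})+\xi_{ik}\big),$$

where the step sizes $h_k$ are not random. The noise $\xi_{ik}$ has mean zero and second moment at most $\sigma^2$, conditionally on the execution, the placement and the noise of all jobs pulled earlier. Simultaneous pulls are ordered arbitrarily.

### 3.2 A Better Use of the Sample

A view can be wrong in two ways. It can miss updates from earlier steps, and it can contain extra updates from the current or later steps. Independent samples reduce the first error as $\beta$ grows. They do little about the second, because different workers are released at different times.

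We therefore draw $\beta-1$ of the peers from a seed shared by all workers, so that most workers are released together. A given worker appears in this common part only once every $n/(\beta-1)$ steps on average. To stop a straggler from being overlooked for that long, each worker draws its last peer privately.

## 4 Analysis of Convergence

We define the barriers, bound the spread of their step counters, convert that bound into a convergence rate, and then prove matching lower bounds. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### 4.1 Formal Definition of Barrier Control Methods

A *$\beta$-sample barrier with staleness $s$* is a random family of sets $S(i,k)$, each containing at most $\beta$ workers other than $i$. Their joint law is arbitrary. The barrier sets

$$R(i,k)=\max\Big\{T(i,k-1),\ \max_{j\in S(i,k)}T(j,k-s-1)\Big\},\tag{1}$$

with $T(j,m)=0$ for $m\le0$. Thus a worker keeps its sample until it passes, and then pulls at once. We study three such barriers and attach a number $v$ to each.

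**pBSP.** Here $s=0$, and the $S(i,k)$ are independent uniform sets of $\beta\ge1$ other workers. Put $v=1-\beta/(n-1)$.

**pSSP.** The samples are the same, but $s\ge1$. Put $v=(s+1)^2$.

**cBSP (common-sample BSP).** Here $s=0$ and $2\le\beta\le n-1$. For each $k$, draw a uniform set $U_k$ of $\beta-1$ workers. For each job, draw a uniform peer $P_{ik}\ne i$. All draws are independent, and $S(i,k)=(U_k\cup\{P_{ik}\})\setminus\{i\}$. Put $v=1/\beta$.

### 4.2 General Proof Framework

The *true sequence* is $x_k=x_1+\sum_{m<k}\sum_j u_{jm}$. A view differs from it by

$$e_{ik}=\tilde x_{ik}-x_k=\sum_{j,m}a_{ik,jm}\,u_{jm},\qquad a_{ik,jm}=\mathbf 1\{T(j,m)\le R(i,k)\}-\mathbf 1\{m<k\}.\tag{2}$$

The *offset* $o_{ik}(j)=\sum_m a_{ik,jm}$ is the number of steps that $j$ has pushed by time $R(i,k)$, minus $k-1$. Workers push their steps in order, so $\sum_m|a_{ik,jm}|=|o_{ik}(j)|$. Define the *dispersion* of step $k$ as

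$$V_k=\frac1{n^2}\sum_{i,j}o_{ik}(j)^2 .$$

An execution has *lag below $\tau$* if $a_{ik,jm}=0$ whenever $|m-k|\ge\tau$.

### 4.3 Step Counters under Sampling

#### Theorem 1: Dispersion and lag

*Under pBSP, pSSP or cBSP, for every timing and every $k$, we have $\mathbb E V_k\le Cv$. Moreover, for $\delta\in(0,1)$, the execution has lag below*

$$\tau=(s+1)\big(1+\lceil3\ln(n^2K/\delta)\rceil\big)$$

*with probability at least $1-\delta$.*

#### Proof

For $m<k$, let $I(m,k)$ count the pairs $(i,j)$ with $R(i,k)<T(j,m)$. Put $\phi=(n-1-\beta)/(\beta+1)$ for pBSP and pSSP, and $\phi=2n/\beta$ for cBSP. In each case $\phi\le n$.

**Lemma 1.** *If $q=\lfloor d/(s+1)\rfloor\ge1$, then $\mathbb E\,I(m,m+d)\le n\phi\,(2/3)^{q-1}$.*

Choose a worker $i$ uniformly and independently, and put $k_r=m+r(s+1)$. Define

$$A_0=\{i\},\qquad A_{r+1}=A_r\cup\bigcup_{l\in A_r}S(l,k_{q-r})\quad(0\le r<q).$$

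By (1) and induction on $r\ge1$, every $l\in A_r$ satisfies $T(l,k_{q-r})\le R(i,k_q)$. Hence any $j$ with $R(i,m+d)<T(j,m)$ finishes step $m$ strictly after all members of $A_q$.

The set $A_q$ depends only on $i$ and the samples of steps after $m$, so it is independent of the times $T(\cdot,m)$. Its law is invariant under relabelling, so it is uniform given its size $b$. A uniform $b$-set leaves, in expectation, at most $(n-b)/(b+1)$ workers finishing after all its members. Writing $\Phi(b)=(n-b)/b$, we obtain

$$\mathbb E\,I(m,m+d)\le n\,\mathbb E\,\Phi(|A_q|).$$

We have $|A_1|=\beta+1$ under pBSP and pSSP, and $|A_1|\ge\beta-1$ under cBSP. Thus $\Phi(|A_1|)\le\phi$.

Now condition on $A_r$, of size $b$. Each member's sample contains an independent uniform peer. Let $Y\le\min(b,n-b)$ be the number of new workers among these $b$ peers. Then

$$\mathbb EY\ge(n-b)(1-e^{-b/n})\ge\frac{(n-b)b}{n+b}.$$

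It follows that

$$\mathbb E\big[\Phi(b)-\Phi(b+Y)\big]\ge\frac{n\,\mathbb EY}{b\min(2b,n)}\ge\Phi(b)\,\frac{nb}{(n+b)\min(2b,n)}\ge\frac{\Phi(b)}3 .$$

Since $\Phi$ is decreasing, each further stage multiplies its expectation by at most $2/3$. This proves the lemma. ∎

**Bounding the lag.** By Lemma 1 and Markov's inequality, with probability at least $1-\delta$ we have $I(m,m+\tau)=0$ for all $m$. Every view of step $k$ then contains all updates of steps at most $k-\tau$. If it contained $u_{jm}$ with $m\ge k+\tau$, we would have

$$R(j,k+\tau)<T(j,m)\le R(i,k)<T(i,k),$$

contradicting $I(k,k+\tau)=0$.

**Missing and extra updates.** Fix $k$. Let $M_d$ count the pairs $(i,j)$ with $o_{ik}(j)\le-d$, and let $X_d$ count those with $o_{ik}(j)\ge d$. Then

$$n^2V_k=\sum_{d\ge1}(2d-1)(M_d+X_d).$$

We have $M_d=I(k-d,k)$. The same chain of inequalities as above gives $X_d\le I(k,k+d-1)$ for $d\ge2$. Terms involving a step outside $1,\dots,K$ vanish.

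For pSSP, use Lemma 1 where it applies and the trivial bound $n^2$ elsewhere. This gives $\mathbb EV_k\le C(s+1)^2$.

For $s=0$, Lemma 1 bounds all terms except $X_1$ by $Cn\phi\le Cn^2v$ in total. It remains to bound $X_1$, the number of pairs with $T(j,k)\le R(i,k)$. It is zero for $k=1$, so let $k\ge2$.

**Same-step updates under pBSP.** Fix a last finisher $l$ of step $k-1$. All pulls of step $k$ occur by time $T(l,k-1)$. A worker $j$ can therefore contribute to $X_1$ only if $j\ne l$ and $l\notin S(j,k)$. The expected number of such workers is $n-1-\beta$. Hence $\mathbb EX_1\le n(n-1-\beta)\le n^2v$.

**Same-step updates under cBSP.** Let $t^*=\max_{l\in U_k}T(l,k-1)$. Every push of step $k$ occurs strictly after $t^*$. A worker $i$ can therefore contribute only if $R(i,k)>t^*$, which requires that $i$ or $P_{ik}$ finishes step $k-1$ after $t^*$.

In expectation, at most $n/\beta$ workers finish that late, and each worker is the private peer of one worker on average. Hence $\mathbb EX_1\le2n^2/\beta$. ∎

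### 4.4 Convergence of SGD under Sampled Barriers

#### Theorem 2: Upper bound

*There is an absolute constant $C_0\ge64$ with the following property. Run pBSP, pSSP or cBSP under any timing. Take $\delta$ and $\tau$ as in Theorem 1, put $k_0=\lceil C_0\kappa\tau\rceil$, and suppose $K\ge k_0$. Use the step sizes*

$$h_k=\frac{8}{\mu(k+k_0)},$$

*and let $\bar x$ be the average of the views $\tilde x_{ik}$ with weights proportional to $(k+k_0)^3$. Let $G$ be the event that the lag is below $\tau$. Then*

$$\mathbb E\big[(f(\bar x)-f^\star)\mathbf 1_G\big]\le C\left(\frac{\sigma^2}{\mu nK}+v\,\rho_K+\mu\|x_1-x^\star\|^2\Big(\frac{k_0}{K}\Big)^4\right).\tag{3}$$

*If $\delta\le(nK)^{-24\kappa}$, the indicator can be dropped.*

#### Proof

Fix an execution in $G$. Until stated otherwise, expectations are over the placement and the noise. Write $d_{ik}=\nabla f_i(\tilde x_{ik})-g_i$ and

$$r_k=\mathbb E\|x_k-x^\star\|^2,\qquad \Delta_k=\mathbb Ef(x_k)-f^\star,$$

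$$D_k=\frac1n\sum_i\mathbb E\|d_{ik}\|^2,\qquad E_k=\frac1n\sum_i\mathbb E\|e_{ik}\|^2 .$$

Put $w_k=(k+k_0)^4$, $\lambda_k=w_kh_k$ and $\theta=8/C_0$. Then $h_kL\tau\le\theta$. When $|m-k|<\tau$, we have $h_m\le2h_k$ and $\lambda_m\le8\lambda_k$.

**One step of the true sequence.** Convexity and smoothness give the two standard inequalities

$$f_i(x^\star)\ge f_i(\tilde x_{ik})+\langle\nabla f_i(\tilde x_{ik}),x^\star-\tilde x_{ik}\rangle+\frac{\|d_{ik}\|^2}{2L},$$

$$f_i(x_k)\le f_i(\tilde x_{ik})+\langle\nabla f_i(\tilde x_{ik}),x_k-\tilde x_{ik}\rangle+\frac L2\|e_{ik}\|^2 .$$

Together they imply

$$\langle\nabla f_i(\tilde x_{ik}),x_k-x^\star\rangle\ge f_i(x_k)-f_i(x^\star)+\frac{\|d_{ik}\|^2}{2L}-\frac L2\|e_{ik}\|^2 .$$

Expand $r_{k+1}$, using $\sum_i g_i=0$, $\Delta_k\ge\mu r_k/2$ and $\mathbb E\langle\xi_{ik},\tilde x_{ik}-x^\star\rangle=0$. With $N_k=\frac1n\sum_i\mathbb E\langle\xi_{ik},e_{ik}\rangle$, this gives

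$$r_{k+1}\le\Big(1-\frac{\mu h_k}2\Big)r_k-h_k\Big(\Delta_k+\frac{D_k}L\Big)+h_k\Big(LE_k+2h_kD_k+\frac{2h_k\sigma^2}n+2N_k\Big).\tag{4}$$

**The error in the views.** Split each update in (2) into its $g$, $d$ and $\xi$ parts. The $g$ part of $e_{ik}$ is $\frac1n\sum_j\alpha_jg_j$, where the $\alpha_j$ are fixed and $|\alpha_j|\le2h_k|o_{ik}(j)|$.

The placement is uniform and the $g_j$ sum to zero. Hence $\mathbb E\langle g_j,g_l\rangle=-\mathbb E\|g_j\|^2/(n-1)$ for $j\ne l$, and

$$\mathbb E\Big\|\sum_j\alpha_jg_j\Big\|^2\le2\zeta^2\sum_j\alpha_j^2 .$$

The other two parts have at most $2\tau n$ terms each. Apply Cauchy–Schwarz to the $d$ part and orthogonality to the $\xi$ part. This gives

$$E_k\le24h_k^2\Big(\frac{\zeta^2V_k}n+\frac{\tau\sigma^2}n+\tau\sum_{|m-k|<\tau}D_m\Big).$$

Define

$$B=\sum_k\lambda_k\,\frac{h_k\sigma^2+Lh_k^2\zeta^2V_k}{n}.$$

Summing the bound on $E_k$ yields

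$$\sum_k\lambda_kLE_k\le CB+C\theta^2\sum_k\frac{\lambda_kD_k}L.\tag{5}$$

**The noise correlation.** Since $a_{ik,ik}=0$, only the $d$ part of $e_{ik}$ contributes to $N_k$. Exchanging sums gives

$$\sum_k\lambda_kN_k=-\frac1{n^2}\sum_{j,m}h_m\,\mathbb E\Big\langle d_{jm},\ \sum_{i,k}\lambda_ka_{ik,jm}\xi_{ik}\Big\rangle .$$

The inner sum has second moment at most $C\lambda_m^2\tau n\sigma^2$. Therefore

$$\Big|\sum_k\lambda_kN_k\Big|\le C\sum_m\lambda_mh_m\sigma\sqrt{\frac{\tau D_m}n}\le\sum_m\frac{\lambda_mD_m}{8L}+CB.\tag{6}$$

**Summing the steps.** Bernoulli's inequality gives $w_k(1-\mu h_k/2)\le w_{k-1}$. Multiply (4) by $w_k$, sum over $k$, and insert (5) and (6). If $C_0$ is large enough, the terms in $D_k$ are absorbed, leaving

$$\sum_k\lambda_k\Big(\Delta_k+\frac{D_k}{2L}\Big)\le k_0^4r_1+CB.$$

Smoothness and $\|\nabla f\|^2\le2L(f-f^\star)$ give

$$f(\tilde x_{ik})-f^\star\le2(f(x_k)-f^\star)+L\|e_{ik}\|^2.$$

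By convexity and another use of (5),

$$\mathbb Ef(\bar x)-f^\star\le \frac{C\,(k_0^4r_1+B)}{\sum_k\lambda_k}.$$

For $K\ge k_0$ we have $\sum_k\lambda_k\ge2K^4/\mu$, $\sum_k\lambda_kh_k\le CK^3/\mu^2$ and $\sum_k\lambda_kh_k^2\le CK^2/\mu^3$. Average over executions in $G$ and use $\mathbb EV_k\le Cv$. This proves (3).

**Dropping the indicator.** If $v=0$, then $G$ is certain. Otherwise $v\ge1/n$. In any execution,

$$\|u_{ik}\|\le\frac{h_k}n\big(L\|\tilde x_{ik}-x^\star\|+\|g_i\|+\|\xi_{ik}\|\big),\qquad \sum_kh_k\le\frac8\mu\ln K.$$

Induction over the pushes bounds the distance of every view from $x^\star$ by

$$K^{8\kappa}\Big(\|x_1-x^\star\|+\sum_{i,k}\frac{h_k}n\big(\|g_i\|+\|\xi_{ik}\|\big)\Big).$$

The complement of $G$ therefore contributes at most

$$C\delta\kappa K^{16\kappa+2}\big(\mu r_1+(\zeta^2+\sigma^2)/\mu\big).$$

For $\delta\le(nK)^{-24\kappa}$ we have $\delta\kappa K^{16\kappa+2}\le(nK)^{-4}$, so this is absorbed into (3). ∎

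### 4.5 Limits of Sampled Barriers

#### Theorem 3: Lower bounds

*Let $L\ge2\mu$ and $\sigma=0$. Consider one of the following cases.*

- *(a) pBSP with $1\le\beta\le n-2$, and $v=1-\beta/(n-1)$.*
- *(b) Any $\beta$-sample barrier with $s=0$ and $1\le\beta\le n/2-1$, and $v=1/\beta$.*
- *(c) Any sampled barrier with $s\ge1$, and $v=(s+1)^2$.*

*There are losses on $\mathbb R^{n+1}$ satisfying Section 3.1, a starting point and a timing with the following property. Let $K\ge s+1$, let*

$$\frac1{8(s+1)L}\ge h_1\ge\dots\ge h_K\ge0,$$

*and let $\hat x$ be any convex combination, with non-random weights, of the views and the final model. Then*

$$\mathbb Ef(\hat x)-f^\star\ge c\,v\,\rho_K .$$

*In cases (a) and (b), every job lasts between 1 and 3 time units.*

The step sizes and output of Theorem 2 satisfy these conditions. With $\delta=(nK)^{-24\kappa}$, the last term of (3) is $o(K^{-2})$. The two theorems thus establish the tight rates in Table 1.

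#### Proof

We build a loss that converts disagreement between views into a force pushing one coordinate away from the optimum. We then give three timings that create such disagreement.

**The losses.** Write $x=(y,z)\in\mathbb R^n\times\mathbb R$. Put $\Lambda=L-\mu$ and $\varepsilon=\sqrt{\mu/\Lambda}\le1$. With the cone $\mathcal C=\{(y,z):\|y\|\le\varepsilon z\}$, define

$$f(x)=\frac\mu2\|x\|^2+\frac\Lambda2\operatorname{dist}(x,\mathcal C)^2,\qquad f_i(x)=f(x)+\langle g_i,y\rangle .$$

Here $g_1,\dots,g_n$ are the standard basis vectors of $\mathbb R^n$, each with the mean of all $n$ subtracted, multiplied by $\zeta$. These losses are $L$-smooth and $\mu$-strongly convex, with $x^\star=0$ and $f^\star=0$. For every placement and every set $A$ of workers,

$$\Big\|\sum_{j\in A}g_j\Big\|=\zeta\sqrt{W(A)},\qquad W(A)=\frac{|A|(n-|A|)}n.\tag{7}$$

Write $x-\operatorname{Proj}_{\mathcal C}x=(\omega,-q)$ and set $Q(x)=\Lambda q$. This residual lies in the polar cone, so $\varepsilon\|\omega\|\le q$. The projection lies in $\mathcal C$, so $\|y-\omega\|\le\varepsilon(z+q)$. Since $\nabla f(x)=\mu x+\Lambda(\omega,-q)$, it follows that $Q\ge0$ and

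$$\partial_zf=\mu z-Q,\qquad \|y\|\le\varepsilon z+\frac{2\varepsilon}\mu Q,\qquad \|\nabla_yf\|\le\mu\varepsilon z+\frac3\varepsilon Q.\tag{8}$$

Thus $Q$ pushes $z$ upwards. It is large whenever $y$ is large relative to $\varepsilon z$, and whenever the loss exerts a strong restoring force on $y$.

**Periods.** Let $\ell=\max(2,s+1)$. Divide the steps into $J=\lceil K/\ell\rceil$ blocks of length $\ell$, the last possibly shorter. Set $h_k=0$ for $k>K$, and put

$$H_p=\ell\,h_{(p-1)\ell+1},\qquad \eta_p=\frac{H_{p+1}}{\ell n}.$$

The *weight* of job $(i,k)$ is $h_k/n$. Every job of block $p$ has weight at least $\eta_p$, and the block's total weight is at most $H_p$. Also $H_p\le1/(4L)$, so $\mu H_p\le1/8$.

Each of our timings has fixed times $0=t_{-1}=t_0<t_1<\cdots$ such that the jobs of block $p$ push in $(t_{p-1},t_p]$ and pull no earlier than $t_{p-2}$. In each block we select disjoint pairs of jobs whose pulls lie in $[t_{p-1},t_p]$. Define

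$$\Gamma_p=\eta_p\sum_{\text{pairs}}\Big\|\sum_{(j,m)}\frac{h_m}n\,g_j\Big\|,$$

where the inner sum runs over the updates contained in the pair's later view but not in its earlier view.

**Lemma 2.** *Suppose $\gamma>0$ and $\mathbb E\Gamma_p\ge\gamma H_{p+1}^2$ for every $p\le J$. Start from $y=0$, $z=\gamma/(\mu\varepsilon)$. Then $\mathbb Ef(\hat x)\ge cL\gamma^2/(\mu^2J^2)$.*

*The coordinate $z$ cannot fall quickly.* Order simultaneous pushes arbitrarily. We claim that a push of weight $\eta$ multiplies $z$ by at least $1-2\mu\eta$. In particular, $z$ stays positive.

Suppose the claim holds for all earlier pushes. The updates applied since the current job's pull have total weight at most $2H_1$. The current value of $z$ is therefore at least $1-4\mu H_1\ge1/2$ times its value in the job's view. By (8), the push lowers $z$ by at most $\mu\eta$ times its value in that view. This proves the claim.

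The same product bound shows that, within $[t_{p-2},t_p]$, every value of $z$ is at least half of every earlier value. Write $z_p$ for the value at time $t_p$, with $z_{-1}=z_0$. Every view of block $p$ then satisfies

$$z_{p-2}/2\le z\le2z_p.\tag{9}$$

*Disagreement forces a push.* Let

$$\Pi_p=\sum_{(i,k)\text{ in block }p}\frac{h_k}n\,Q(\tilde x_{ik}).$$

By (8) and (9),

$$z_p\ge z_{p-1}+\Pi_p-2\mu H_pz_p.\tag{10}$$

Consider a selected pair with $y$-views $y'$ and $y''$. Their difference is the sum of the intervening updates, all of which belong to block $p$. Hence

$$\Big\|\sum_{(j,m)}\frac{h_m}ng_j\Big\|\le\|y'\|+\|y''\|+\sum_{(i,k)\text{ in block }p}\frac{h_k}n\|\nabla_yf(\tilde x_{ik})\| .$$

Multiply by $\eta_p$ and sum over the pairs. They are disjoint, so $\eta_p$ times their number is at most $H_p/2$. Using (8) and (9), we get

$$\Gamma_p\le2\varepsilon H_pz_p+\frac{2\varepsilon}\mu\Pi_p+\frac{H_p}2\Big(2\mu\varepsilon H_pz_p+\frac3\varepsilon\Pi_p\Big)\le3\varepsilon H_pz_p+\frac{3\varepsilon}\mu\Pi_p .$$

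The last step uses $1/\varepsilon=\varepsilon\Lambda/\mu$ and $\Lambda H_p\le1/4$. Combine this with (10) and take expectations. With $a=3\mu$ and $b=\mu\gamma/(3\varepsilon)$,

$$(1+aH_p)\,\mathbb Ez_p\ge\mathbb Ez_{p-1}+bH_{p+1}^2.\tag{11}$$

*No choice of step sizes makes fast progress.* Put $\nu_p=\mathbb Ez_{p-1}/(1+aH_p)$. Since $aH_p\le1$, inequality (11) gives

$$\nu_{p+1}\ge(1-aH_{p+1})\nu_p+\frac b4H_{p+1}^2 .$$

Let $z_*=b/(2a^2J)=\gamma/(54\mu\varepsilon J)$. The starting point ensures $\nu_1\ge z_*$. If $\nu_p\ge z'$ for some $z'\le z_*$, then

$$\nu_{p+1}\ge z'+\min_H\Big(\frac b4H^2-aHz_*\Big)=z'-\frac{z_*}{2J}.$$

By induction, $\mathbb Ez_p\ge\nu_{p+1}\ge z_*/2$ for $0\le p\le J$. By (9), every view has expected $z$-coordinate at least $z_*/4$. The same holds for the final model, and hence for $\hat x$. Jensen's inequality gives

$$\mathbb Ef(\hat x)\ge\frac\mu2\Big(\frac{z_*}4\Big)^2\ge\frac{cL\gamma^2}{\mu^2J^2}.$$

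This proves the lemma. ∎

It remains to construct the timings. Times below are measured from $t_{p-1}$. A prescribed push time $t^*$ is implemented by $\varphi(t)=\max(t^*,t+1)$. We may assume $\zeta>0$ and $H_{p+1}>0$, since otherwise there is nothing to check. In particular, block $p$ is complete.

**Case (a): extra updates under independent sampling.** Let $t_p=4p$. Fix a set $Z$ of slow workers, with

$$|Z|=\max\Big(1,\Big\lfloor\frac{n-1}{2\beta}\Big\rfloor\Big).$$

In step $2p-1$, workers outside $Z$ push at time 1 and workers in $Z$ push at time 3. Every job of step $2p$ lasts one time unit.

Let $A_p$ consist of the workers outside $Z$ whose sample for step $2p$ avoids $Z$. Let $B_p$ be its complement, and let $B_0$ contain all workers. In step $2p$, workers in $A_p$ pull at time 1 and push at time 2. Workers in $B_p$ pull at time 3 and push at time 4. Every pull of step $2p+1$ thus occurs at time 2 or 4, and the workers of $B_p$ pull at time 4. The requirements on periods hold.

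Pair as many step-$(2p-1)$ jobs of $B_{p-1}$ as possible with step-$2p$ jobs of $B_p$. Their pulls are at times 0 and 3. Between them lie all updates of step $2p-1$, whose $g$ parts cancel, and the step-$2p$ updates of $A_p$. By (7),

$$\Gamma_p\ge\eta_p^2\,\zeta\,\frac{|B_{p-1}||B_p|}n\sqrt{W(A_p)}.\tag{12}$$

The sets $A_p$ are independent, and $|A_p|$ is binomial with parameters $n-|Z|$ and some $\pi$. Let $\alpha$ be its mean.

- If $\beta\le(n-1)/2$, then $|Z|\beta/(n-1)\in[1/4,1/2]$. Hence $1/2\le\pi\le e^{-1/4}$ and $\alpha\ge(n+1)/4$.
- Otherwise $|Z|=1$, $\pi<1/2$ and $\alpha=n-1-\beta$.

In both cases $\pi\le4/5$ and $\alpha\ge\max(1,(n-1-\beta)/4)$. The binomial moments give

$$\mathbb E|B_{p-1}|\ge\frac n5,\qquad \mathbb E|A_p|^2\le2\alpha^2,\qquad \mathbb EW(A_p)\ge\alpha\,\frac{n-1}n(1-\pi)\ge\frac\alpha8 .$$

Since $W(A_p)=\big(\frac{|B_p|}n\sqrt{W(A_p)}\big)^{2/3}|A_p|^{2/3}$, Hölder's inequality yields

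$$\mathbb E\Big[\frac{|B_p|}n\sqrt{W(A_p)}\Big]\ge\frac{(\alpha/8)^{3/2}}{\sqrt2\,\alpha}=\frac{\sqrt\alpha}{32}.$$

By (12), Lemma 2 applies with $\gamma=\zeta\sqrt\alpha/(640n)$. As $\gamma^2\ge c\,v\zeta^2/n$ and $J\le K$, case (a) follows.

**Case (b): missing updates under any sampling rule.** Let $t_p=3p$. For each $p$, independently choose a uniform set $Z_p$ of $\lfloor n/(2(\beta+1))\rfloor$ workers. In step $2p-1$, workers outside $Z_p$ push at time 1 and workers in $Z_p$ push at time 2. All jobs of step $2p$ push at time 3.

All workers pull for step $2p-1$ at time 0. Worker $i$ pulls for step $2p$ at time 1 if $S(i,2p)\cup\{i\}$ avoids $Z_p$, and at time 2 otherwise. The samples are independent of $Z_p$, so the first event has probability at least $1-(\beta+1)|Z_p|/n\ge1/2$.

For each worker that pulls at time 1, pair its two jobs. The intervening updates are the step-$(2p-1)$ updates from outside $Z_p$. Since $n/(8\beta)\le|Z_p|\le n/4$, we have $W(Z_p)\ge3n/(32\beta)$. Therefore

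$$\mathbb E\Gamma_p\ge\eta_p^2\,\frac n2\,\zeta\sqrt{\frac{3n}{32\beta}} .$$

Lemma 2 applies with $\gamma=c\zeta/\sqrt{n\beta}$, which proves case (b).

**Case (c): positive staleness.** Now $\ell=s+1$. Let $t_p=(2\ell-1)p$ and fix a set $A$ of $\lfloor n/2\rfloor$ workers. For $r<\ell$, workers in $A$ push the $r$-th step of the block at time $r$, and the others push it at time $\ell-1+r$. Everyone pushes the last step at time $2\ell-1$. No worker is delayed by the barrier, because (1) refers only to peers' steps in earlier blocks.

Put $r_0=\lfloor\ell/2\rfloor\ge\ell/3$. For $i\in A$ and $1\le r\le r_0$, pair the jobs in positions $r$ and $r+r_0$. Between their pulls lie $r_0$ complete steps of $A$ and nothing else. Since $|A|\ge n/3$ and $W(A)\ge n/6$,

$$\Gamma_p\ge\eta_p^2|A|\,r_0^2\,\zeta\sqrt{W(A)}\ge \frac{c\,\zeta}{\sqrt n}H_{p+1}^2.$$

Apply Lemma 2 with $J\le2K/(s+1)$. ∎

## 5 Discussion

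### 5.1 Discussion of the Bounds

Theorem 1 shows why pBSP wastes its samples. Missing updates contribute only $O(1/\beta)$ to the dispersion. The obstruction in Theorem 3(a) comes from extra updates, pushed by workers that passed the barrier early.

This suggests a second remedy. Suppose the server hides all updates of steps $k$ and later from a pull for step $k$. All positive offsets then become zero, and the proof of Theorem 2 gives $v=1/\beta$ for pBSP itself. Theorem 3(b) still applies, because its executions contain no extra updates. This remedy requires the server to keep versions of the model. The cost of cBSP is instead that the common peers must notify every worker.

The lower bounds concern plain SGD, time-varying speeds, and barriers of the form (1). They do not cover resampling while blocked, non-monotone step sizes, or updates corrected by stored gradients. Nor do they cover protocols that relay messages, such as a combining tree, which can implement BSP itself.

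### 5.2 PSP vs. ASP

Under ASP, one group of workers may finish all its steps before another pushes anything. One sample per step is enough to keep the expected dispersion bounded under every timing in our model. Heterogeneity then enters the error at order $K^{-2}$, below the $K^{-1}$ cost of gradient noise.

This protection is cheap under light-tailed delays. Suppose $s=0$ and job durations are independent unit exponentials. The completion time is a maximum over at most $n(\beta+1)^K$ chains of $K$ jobs. Each duration $X$ satisfies $\mathbb Ee^{X/2}=2$, so Jensen's inequality bounds the expected completion time by

$$2\ln n+2K\ln(2\beta+2).$$

This holds for both pBSP and cBSP. BSP takes about $K\ln n$.

### 5.3 PSP vs. SSP

For $s\ge1$, Theorem 3(c) applies to full SSP, while Theorem 2 applies to pSSP with one sample. In our model, global knowledge of the counters therefore improves the worst-case rate by at most a constant factor. This confirms the observation of [1] that a small sample suffices.

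For $s=0$ the comparison is different. BSP with exact gradients is gradient descent, and converges geometrically with a suitable constant step size. Omitting even one peer from each independent sample leaves an error of order $\rho_K/n$.

## 6 Conclusion

For smooth, strongly convex learning on heterogeneous data, and under the stated restrictions on timing and step sizes, we determined the worst-case rate of SGD under PSP for every positive sample size and every staleness. Independent sampling reaches the random reshuffling rate with one peer and gains only a constant factor from further peers until it samples most of the system. With zero staleness, sharing all but one of the samples divides the error by $\beta$. For $2\le\beta\le n/2-1$, this is optimal among barriers that choose their peers independently of the speeds.
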